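\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{exa}{Example}
\newtheorem{crol}{Corollary}
\newcommand{\mc}{\mathcal C}

\begin{document}
\title{An Elementary Proof of Log-Concavity\\ for Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{random utility model}, an agent ranks alternatives by adding independent noise to their true scores. Azari Soufiani, Parkes and Xia proved that log-concave noise makes the log-likelihood of the scores concave. Their proof rests on Pr\'ekopa's theorem. This paper gives a short, self-contained proof that replaces that theorem by a cancellation of signs in a polynomial. It applies to all log-concave noise densities and to arbitrary partial orders, and it also shows that the log-likelihood is supermodular. We include a direct proof of the companion criterion for the maximum likelihood estimates to form a nonempty bounded set.
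\end{abstract}

\section{Introduction}

Elections, contests and recommendation systems all need to combine many rankings into one. A tradition that starts with Condorcet~\cite{Condorcet} treats the rankings as noisy observations of a ground truth, and selects the ground truth under which they are most likely.

In the \emph{random utility model} (RUM) of Thurstone~\cite{Thurstone}, the ground truth is a vector $\vec\theta=(\theta_1,\ldots,\theta_m)$ of scores for the alternatives $\mc=\{c_1,\ldots,c_m\}$. An agent perceives the utility $X_j=\theta_j+\zeta_j$ for $c_j$, where the noise terms $\zeta_j$ are independent, and prefers alternatives of higher utility. Gumbel noise gives the Plackett-Luce model (P-L)~\cite{Luce,Plackett}, whose likelihood has a closed form. For most other noise distributions, the likelihood is available only as a multiple integral.

Azari Soufiani, Parkes and Xia~\cite{APX} showed that the log-likelihood is nevertheless concave whenever each $\zeta_j$ has a log-concave density. They also extended Ford's criterion~\cite{Ford} for the set of maximizers to be bounded. Later work treats further kinds of partial rankings~\cite{KO}, strict concavity~\cite{ZX}, and existence and uniqueness of estimates in wider classes of models~\cite{SHR}.

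The concavity proof in~\cite{APX} is a reduction to a form of Pr\'ekopa's theorem~\cite{Prekopa}, which says that integrating out variables preserves log-concavity. The reduction is immediate, so the work lies in that theorem. Its shortest proofs known to us use induction on the number of variables to reach a one-dimensional integral inequality. That inequality is then proved by constructing a transport map and changing variables, or by decomposing the functions into level sets and comparing their lengths; see~\cite{BL,Gardner} and~\cite[Section~3.1.3]{SW}.

\subsection{Our Contributions}

We prove the concavity theorem (Theorem~\ref{thm1}) directly. Let $\Phi(\vec h)$ be the probability that two independent agents, with scores $\vec\theta+\vec h$ and $\vec\theta-\vec h$, both agree with a given ranking. Concavity amounts to $\Phi(\vec h)\le\Phi(\vec 0)$. Summing over the ways to swap utilities between the two agents shows that $\Phi$ does not decrease when each $h_j$ is replaced by $|h_j|$. After recentering, this replacement halves the size of $\vec h$, so repeating it leads to $\vec 0$.

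The simplification is that both stages of the earlier route disappear: there is no induction on the dimension, and no one-dimensional integral inequality to prove. We compare integrals once, and there the integrands are ordered pointwise. No transport maps, level sets, derivatives or approximations of the densities are needed. The argument achieves this by using the independence of the noise and the pairwise form of the constraints, so it does not reprove Pr\'ekopa's theorem in general. In return it gives supermodularity (Corollary~\ref{cor1}). We also prove the boundedness criterion (Theorem~\ref{thm2}), so that both main theorems of~\cite{APX} are covered.

The ingredients have precedents in other fields. Duplicating a system and expanding into nonnegative terms is the method of the Griffiths-Ginibre inequalities~\cite{Ginibre}, and a similar sum over signs underlies the two-point rearrangement inequalities of Burchard and Schmuckenschl\"ager~\cite{BS}. Our blocks are a simple case of the cluster swapping that Sheffield uses to prove log-concavity for random surfaces~\cite[Section~8.2.2]{Sheffield}. A product like $\Phi$ appears in the symmetrization proof of Brascamp and Lieb presented in~\cite{SW}. Lemma~\ref{lem1} can also be deduced from the four functions theorem~\cite{AD,KR}. That supermodularity and shift invariance lead to concavity is a principle of L-convex analysis~\cite{Murota,MS}, and Lam, Postnikov and Pylyavskyy~\cite{LPP} obtain a midpoint inequality by iterating shifted maxima and minima. A discrete relative of Theorem~\ref{thm1}, for counts of lattice points, is due to Speyer (see~\cite[Lemma~3.4]{Liu}). Our contribution is to combine these ideas into a proof for RUMs that invokes none of these results.

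\section{RUMs and Location Families}

We work with the \emph{location family} of~\cite{APX}. The noise terms $\zeta_1,\ldots,\zeta_m$, with $m\ge2$, are independent and have fixed densities $f_1,\ldots,f_m$, which may differ from one another. The only parameter is $\vec\theta\in\mathbb R^m$.

A \emph{report} $\pi$ is a strict partial order on $\mc$. This includes the total orders and the top-ranked lists considered in~\cite{APX}. A vector $\vec x$ \emph{agrees} with $\pi$ if $x_j>x_k$ whenever $c_j\succ c_k$ in $\pi$. The probability of a report, and the log-likelihood of a profile $D=\{\pi^1,\ldots,\pi^n\}$, are
\[
p_\pi(\vec\theta)=\Pr(\vec\theta+\vec\zeta\text{ agrees with }\pi),
\qquad
l(\vec\theta;D)=\sum_{i=1}^n\log p_{\pi^i}(\vec\theta),
\]
where $\log0=-\infty$.

The function $p_\pi$ is \emph{shift invariant}: adding a multiple of $\vec 1=(1,\ldots,1)$ to $\vec\theta$ changes no comparison. It is also \emph{continuous}. Indeed, $\vec\theta+\vec\zeta$ almost surely has no ties, in which case its order is unchanged by small perturbations of $\vec\theta$, and bounded convergence applies.

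A function $f\ge0$ is \emph{log-concave} if $f(\lambda x+(1-\lambda)y)\ge f(x)^\lambda f(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. On the real line this gives the familiar monotone likelihood ratio property
\begin{equation}\label{mlr}
f(u-t)\,f(v+t)\ \ge\ f(u+t)\,f(v-t)\qquad(u>v,\ t\ge0).
\end{equation}
To check it for $t>0$, take $x=u+t$, $y=v-t$ and $\lambda=(u-v)/(u-v+2t)$, and multiply the defining inequalities for $\lambda$ and $1-\lambda$.

\begin{exa}
Up to additive constants, the standard normal, Laplace and Gumbel log-densities are $-x^2/2$, $-|x|$ and $-x-e^{-x}$. All three are concave, so Theorem~\ref{thm1} covers Thurstone's model and P-L.\footnote{The introduction of~\cite{APX} also lists Cauchy noise, which is not log-concave. Concavity fails for it: the probability of $c_1\succ c_2$ has order $1/t$ as $t=\theta_2-\theta_1\to\infty$, whereas a concave function that tends to $-\infty$ falls at least linearly.}
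\end{exa}

\section{Log-Concavity and Global Maxima}

We first prove concavity, and then turn to the set of maximizers.

\begin{thm}[{\cite[Theorem~1]{APX}}]\label{thm1}
If $f_1,\ldots,f_m$ are log-concave, then $l(\vec\theta;D)$ is a concave function of $\vec\theta$ for every profile $D$.
\end{thm}

\begin{proof}
It suffices to show that $p=p_\pi$ is log-concave for a single report $\pi$. Fix $\vec\theta$, and write
\[
\Phi(\vec h)=p(\vec\theta+\vec h)\,p(\vec\theta-\vec h),
\qquad
|\vec h|=(|h_1|,\ldots,|h_m|).
\]

\begin{lem}\label{lem1}
$\Phi(\vec h)\le\Phi(|\vec h|)$ for every $\vec h\in\mathbb R^m$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Let $\vec X$ and $\vec Y$ be the utilities of independent agents with scores $\vec\theta+\vec h$ and $\vec\theta-\vec h$, so that $\Phi(\vec h)$ is the probability that both agree with $\pi$. Almost surely $X_j\ne Y_j$. Record the pair $(X_j,Y_j)$ by its larger value $u_j$, its smaller value $v_j$, and the sign $\sigma_j=\pm1$ of $X_j-Y_j$. These triples are independent over $j$. With $\mu_j(x)=f_j(x-\theta_j)$, the density of the $j$th triple on $u_j>v_j$ is
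\[
\mu_j(u_j-\sigma_jh_j)\,\mu_j(v_j+\sigma_jh_j)=a_j+\sigma_jb_j,
\]
where $a_j\ge0$ and $b_j$ are half the sum and half the difference of its values at $\sigma_j=1$ and $\sigma_j=-1$. Negating $h_j$ fixes $a_j$ and negates $b_j$, and~\eqref{mlr} gives $b_j\ge0$ when $h_j\ge0$. So replacing $\vec h$ by $|\vec h|$ just replaces each $b_j$ by $|b_j|$.

Both agents prefer $c_j$ to $c_k$ exactly when
\[
u_j>u_k,\qquad v_j>v_k,\qquad\text{and}\qquad(\sigma_j=\sigma_k\ \text{ or }\ v_j>u_k).
\]
Indeed, equal signs compare $u_j$ with $u_k$ and $v_j$ with $v_k$, while opposite signs require $u_j>v_j>u_k>v_k$.

Given $\vec u$ and $\vec v$, link $j$ and $k$ if $c_j\succ c_k$ in $\pi$ and $v_j\le u_k$. Call the connected components of this graph on $\{1,\ldots,m\}$ \emph{blocks}. Then $\vec X$ and $\vec Y$ both agree with $\pi$ if and only if $\vec u$ and $\vec v$ both do and the signs are constant on each block. Summing over the two choices of sign for each block gives
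\begin{equation}\label{blocks}
\Phi(\vec h)=\int\prod_{\text{blocks }B}\Big[\prod_{j\in B}(a_j+b_j)+\prod_{j\in B}(a_j-b_j)\Big]\,d\vec u\,d\vec v.
\end{equation}
The integral is over all $\vec u,\vec v$ that agree with $\pi$ and have $u_j>v_j$ for every $j$. Neither this domain nor the blocks depend on $\vec h$.

When a bracket in~\eqref{blocks} is multiplied out, every term with a minus sign cancels. The integrand is therefore a polynomial in $b_1,\ldots,b_m$ with nonnegative coefficients, and it cannot decrease when each $b_j$ is replaced by $|b_j|$.
\end{proof}

Now let $T\vec h=|\vec h|-\frac12\|\vec h\|_\infty\vec 1$. The entries of $|\vec h|$ lie between $0$ and $\|\vec h\|_\infty$, so $\|T\vec h\|_\infty\le\frac12\|\vec h\|_\infty$. Shift invariance gives $\Phi(T\vec h)=\Phi(|\vec h|)$. By Lemma~\ref{lem1} and continuity,
\[
\Phi(\vec h)\le\Phi(T\vec h)\le\Phi(T^2\vec h)\le\cdots\longrightarrow\Phi(\vec 0).
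\]
Thus $p(\vec\theta+\vec h)\,p(\vec\theta-\vec h)\le p(\vec\theta)^2$ for all $\vec\theta$ and $\vec h$. This is the log-concavity inequality for $\lambda=1/2$. Repeated bisection extends it to dyadic $\lambda$, and continuity extends it to all $\lambda\in(0,1)$.
\end{proof}

The lemma has a second consequence. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. If $\vec\theta=(\vec\alpha+\vec\beta)/2$ and $\vec h=(\vec\alpha-\vec\beta)/2$, then $\vec\theta+|\vec h|=\vec\alpha\vee\vec\beta$ and $\vec\theta-|\vec h|=\vec\alpha\wedge\vec\beta$. Taking logarithms in Lemma~\ref{lem1} and summing over reports gives the following.

\begin{crol}\label{cor1}
If $f_1,\ldots,f_m$ are log-concave, then the log-likelihood is supermodular: for all $\vec\alpha,\vec\beta\in\mathbb R^m$,
\[
l(\vec\alpha;D)+l(\vec\beta;D)\le l(\vec\alpha\vee\vec\beta;D)+l(\vec\alpha\wedge\vec\beta;D).
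\]
\end{crol}

To study maximizers, we remove the shift invariance by setting $\theta_1=0$. Let $S_D$ be the set of global maximizers of $l(\vec\theta;D)$ under this normalization. The relevant condition on the data is due to Ford~\cite{Ford}.

\begin{cond}\label{cond1}
For every ordered partition $(\mc_1,\mc_2)$ of $\mc$ into nonempty sets, some report in $D$ places a member of $\mc_1$ above a member of $\mc_2$.
\end{cond}

The criterion in~\cite{APX} is worded in terms of $S_D$ being bounded, which must be understood to include that the maximum is attained. For example, with two alternatives, normal noise and the single report $c_1\succ c_2$, Condition~\ref{cond1} fails and $S_D$ is empty. We make this explicit in the statement. The proof follows the usual pattern for such criteria~\cite{Ford,SHR}, and a single cut takes the place of the path argument in~\cite{APX}.

\begin{thm}[{\cite[Theorem~2]{APX}}]\label{thm2}
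For arbitrary densities $f_1,\ldots,f_m$, the set $S_D$ is nonempty and bounded exactly when Condition~\ref{cond1} holds.
\end{thm}

\begin{proof}
Let $L=\prod_i p_{\pi^i}$ be the likelihood. Suppose that the condition fails for $(\mc_1,\mc_2)$. Raise the scores in $\mc_2$ by $t>0$, or lower those in $\mc_1$ by $t$, whichever keeps $\theta_1=0$. For each value of the noise, every reported comparison that held before still holds, so $L$ does not decrease. Hence $S_D$ is empty or contains a ray.

Suppose now that the condition holds, and let $\vec\theta\ne\vec 0$ have $\theta_1=0$. When the scores are sorted, two consecutive ones differ by at least $\|\vec\theta\|_\infty/m$. Let $\mc_1$ and $\mc_2$ be the alternatives below and above this gap. Some report places a member of $\mc_1$ above a member of $\mc_2$, which requires the noise to bridge the gap. Therefore
\[
L(\vec\theta)\le\Pr\Big(\max_j\zeta_j-\min_j\zeta_j>\|\vec\theta\|_\infty/m\Big)\longrightarrow0
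\quad\text{as }\|\vec\theta\|_\infty\to\infty.
\]
Since $L$ is continuous, $S_D$ is nonempty and bounded provided that $L$ is positive somewhere.

To find such a point, note that $f_1(x)\prod_{j\ge2}f_j(x-\theta_j)$ has integral $1$ over $(x,\theta_2,\ldots,\theta_m)$. So for some $\vec\theta$ with $\theta_1=0$, all $m$ utility densities are positive on a common set of positive measure. Cut this set into $m$ consecutive pieces of positive measure. Every assignment of the utilities to the pieces has positive probability. Hence so does every total order, and thus every report.
\end{proof}

When the densities are log-concave and Condition~\ref{cond1} holds, the two theorems make $S_D$ nonempty, bounded and convex. As observed in~\cite[Theorem~3]{APX}, if no point of $S_D$ has tied scores, then all its points give the same ranking, because a segment joining points with different rankings passes through a tie.

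\end{document}
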